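\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cone}{cone}
\let\epsilon\varepsilon

\title[A depth dichotomy for narrow classifiers]
{A depth dichotomy for narrow neural network classifiers on finite data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the depth a ReLU network of fixed width needs to interpolate $N$ points
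labeled by a semialgebraic rule is, in the worst case, either bounded or linear in $N$, and
we give a geometric criterion for which case occurs. As an application, finite data
separated by a simplex in $\R^d$ needs only width $d$ and three hidden layers. For data
separated by a double cone, on the other hand, two hidden layers suffice at width $d+1$, but
order $N$ are needed at width $d$.
\end{abstract}

\maketitle

\section{Introduction}

A ReLU network of width two can fit any $N$ labeled points by spending one layer on each of
them. When the labels follow a simple geometric rule, one hopes instead for a network whose
size depends on the rule alone. Explicit constructions show that this is sometimes possible.
To understand their reach, we need to know how wide such a network must be, and how much
depth it takes to make up for a missing neuron.

Ewald \cite{Ewa25} described the layers of a network as truncation maps of the input space,
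and used this description to interpolate concentric data. If a simplex in $\R^d$ contains
one class and misses the other, her construction gives a classifier
\begin{align}\label{ewaldnet}
    \R^{d}\longrightarrow\R^{d+1}\longrightarrow\R^{2}\longrightarrow\R^{2},
\end{align}
whatever the number of points. The additional neuron in the first layer agrees with
Johnson's theorem \cite{Joh19} that networks of width $d$ cannot enclose a bounded region.
That theorem concerns a continuum of inputs, however, and does not tell us what the neuron
is worth on a finite data set.

In this work, we answer that question for every semialgebraic labeling rule on a convex
polytope and every width $w\geq2$. Let $D_w(N)$ be the least number of hidden layers which
suffices, at width $w$, for every set of $N$ points labeled by the rule. We prove the
following:
\begin{itemize}
    \item Either $D_w(N)$ is bounded or $D_w(N)=\Theta(N)$. It is bounded exactly when the
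    boundary between the classes lies in finitely many hyperplanes, and the rank $r$ of
    their normals satisfies either $w>r$, or $w=r$ and the rule is \emph{peelable}. The last
    condition means that the domain can be removed by finitely many successive hyperplane
    cuts, so that in each removed piece the label ignores one of the $r$ directions
    (Theorem \ref{thm:main}).
    \item For finite data, the width in \eqref{ewaldnet} can be lowered to $d$ at the cost
    of one layer. Lowering it further costs order $N$ layers, and so does replacing the
    simplex with a ball, at any width (Corollary \ref{coro:simplex}).
\end{itemize}

The width $w=r$ is the delicate one. For instance, label points of a cube in $\R^d$,
$d\geq3$, by whether they lie in the double cone
\begin{align}
    |x_d|>|x_1|+\cdots+|x_{d-1}|.
\end{align}
The architecture \eqref{ewaldnet} interpolates every such data set. At width $d$, order $N$
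layers are needed, just as for arbitrary labels (Corollary \ref{coro:cone}). Up to a constant
factor, this is the largest effect that a single neuron of width can have.

\subsection*{Related work}
Three groups of results are close to ours. The first concerns arbitrary labels. Width two and
depth $O(N)$ always suffice \cite{HZ24}. Sontag \cite{Son97} showed by counting dimensions
that about $N/2$ parameters are needed to shatter all sets of $N$ points in general position;
see also \cite{Sie23}. For well separated points, constant width and depth about $\sqrt N$
are enough \cite{VYS22}. Lemma \ref{lem:count} adapts Sontag's count to a fixed rule, and
this takes care of curved boundaries. A count of parameters alone cannot distinguish width
$d$ from width $d+1$, and the main new ingredients are Lemma \ref{lem:cone} and Proposition
\ref{prop:obstacles}.

The second group concerns networks of width $d$ on a continuum. There are obstructions from
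bounded level sets \cite{HS17,Joh19} and from linking \cite{RL26}, while approximation in
$L^p$ on compact domains is possible \cite{KMP24}. The obstructions disappear on finite sets,
and we are not aware of an earlier lower bound, linear in the sample size, for data that one
more neuron classifies at constant depth.

Lastly, our constructions build on known ones. The description of a layer as a projection
onto a cone is from \cite{CE24,VLL23,Ewa25}. Collapsing a linearly separable cluster appears
in \cite{BD20,CE24}, oblique projections are used in \cite{KMP24}, and strings of maxima and
minima in \cite{HS17}. Peeling is modeled on the sequential linear separability of
\cite{CE24}, where every removed piece has a single label.

\section{Setting and technical tools}
\label{sec:tools}

Throughout, $d,w\geq2$, and $\sigma(t)=\max(t,0)$ acts on vectors component-wise. A network
of width $w$ and depth $L\geq1$ is a function $f:\R^d\to\R$ given by
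\begin{align}\label{net}
    x^{(0)}&=x,\nonumber\\
    x^{(k)}&=\sigma(W_kx^{(k-1)}+b_k)\in\R^w,\quad k=1,\dots,L,\\
    f(x)&=W_{L+1}x^{(L)}+b_{L+1}.\nonumber
\end{align}
The weights are arbitrary real numbers, and the number of parameters is
\begin{align}\label{P}
    P=w(d+1)+(L-1)w(w+1)+w+1.
\end{align}
On a bounded set, a network with fewer or narrower layers can be padded to this form.

Let $\Omega\subset\R^d$ be a bounded open convex polytope. A \emph{rule} is a pair of
nonempty open semialgebraic sets $C_+,C_-\subset\Omega$ with
$C_\pm=\Omega\setminus\overline{C_\mp}$. Their common boundary in $\Omega$ is
$\Sigma:=\Omega\setminus(C_+\cup C_-)$. A \emph{sample} is a finite subset of $C_+\cup C_-$,
and $f$ \emph{interpolates} it if $f=\pm1$ at its points in $C_\pm$. Any two vector labels
can then be obtained by changing the output layer. We let $D_w(N)$ be the least $L$ such that
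every sample of at most $N$ points is interpolated by a network of width $w$ and depth $L$.

We use the basic dimension theory of semialgebraic sets \cite[\S\S2.8--2.9]{BCR98},
\cite[Ch.~4]{vdD98}. Dimension does not increase under closures or semialgebraic maps. In a
semialgebraic family, the parameters whose fiber has a given dimension form a semialgebraic
set, and the total dimension is at most that of the base plus that of the largest fiber. Every
semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds,
which we call strata.

\subsection{Truncation maps and cuts}

For $W\in GL(w)$ and $b\in\R^w$, the truncation map of $\R^w$ is
\begin{align}
    \tau_{W,b}(x)=W^{-1}\left(\sigma(Wx+b)-b\right).
\end{align}
A composition of $L$ truncation maps, preceded and followed by affine maps, is a network of
width $w$ and depth $L$. A \emph{cut} is a map
\begin{align}\label{cut}
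    x\mapsto x-\sigma(\ell(x))\,v,\qquad \ell\text{ affine},\quad\nabla\ell\cdot v=1.
\end{align}
It fixes $\{\ell\leq0\}$ and projects $\{\ell>0\}$ along $v$ onto $\{\ell=0\}$. On a bounded
subset of $\R^w$, every cut is a truncation map: as coordinates of $Wx+b$, take $-\ell$ and
$w-1$ independent affine functions which are constant along $v$ and positive on the set.
Conversely, narrow networks are made of cuts.

\begin{lemma}\label{lem:normal}
    Let $w\leq d$, and let $f$ be a network \eqref{net} in which $W_1,\dots,W_L$ have rank
    $w$. Then $f=\lambda\circ\tau_{wL}\circ\cdots\circ\tau_1$, where $\lambda$ is affine and
    $\tau_j$ is a cut of $\R^d$ with data $(\ell_j,v_j)$. The vectors $\nabla\ell_j$, $v_j$
    and $\nabla\lambda$ lie in the row space of $W_1$.
\end{lemma}

\begin{proof}
    As in \cite{CE24,Ewa25}, let $y^{(k)}(x)=W^{(k)}x+b^{(k)}$ be the composition of the
    first $k$ affine maps in \eqref{net}, with the activations left out. For $k\leq L$, the
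    matrix $W^{(k)}$ has rank $w$ and the same row space as $W_1$. Take $\ell=-y^{(k)}_i$,
    and $v$ in the row space with $W^{(k)}v=-e_i$. The cut \eqref{cut} replaces $y^{(k)}_i$
    by $\sigma(y^{(k)}_i)$ and preserves the other coordinates of $y^{(k)}$. List these cuts
    layer by layer. By induction, $x^{(k)}=y^{(k)}\circ\tau_{wk}\circ\cdots\circ\tau_1(x)$,
    and we take $\lambda=y^{(L+1)}$.
\end{proof}

The next lemma reduces a piece of the data to a bounded number of points, provided that its
labels ignore one direction.

\begin{lemma}\label{lem:compress}
    Let $\cX\subset\R^w$ be a finite labeled set, $\ell$ an affine function with no zero on
    $\cX$, and $\cY=\cX\cap\{\ell>0\}$. Suppose there are $\kappa$ hyperplanes parallel to a
    vector $v\neq0$ such that, apart from $s$ exceptional points, any two points of $\cY$ with
    different labels are strictly separated by one of them. Let $M=2^{\kappa+2s}$. Then a
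    composition of at most $2M$ truncation maps fixes $\cX\setminus\cY$, sends $\cY$ to at
    most $M$ points, and identifies no two points with different labels.
\end{lemma}

\begin{proof}
    Perturbing $\ell$, and applying a small rigid motion to $v$ and the hyperplanes, we may
    assume that $\nabla\ell\cdot v\neq0$, that the hyperplanes miss $\cX$, and that $v$ is
    parallel to no difference of two points of $\cX$. Some linear function vanishing on $v$ is
    then injective on $\cX$. For each exceptional point, add two of its level sets which
    isolate that point from all the others.

    Choose affine coordinates $(z,y)\in\R^{w-1}\times\R$ with $y=\ell$ and $z$ constant along
    $v$. The hyperplanes have equations $a_j(z)=0$, $j=1,\dots,\kappa+2s$. For each of the $M$
    sign vectors $\eta$, let
    \begin{align}
        \phi_\eta(z):=-\epsilon\sum_j\eta_ja_j(z),
    \end{align}
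    with $\epsilon>0$ so small that $|\phi_\eta(z)|<|y|$ on $\cX$. Apply the $M$ cuts
    $(z,y)\mapsto(z,\min(y,\phi_\eta(z)))$. Their composition is injective on $\cX$, fixes
    $\cX\setminus\cY$, and moves $\cY$ onto the graph $y=-\epsilon\sum_j|a_j(z)|$. Let
    $\cY_\eta$ consist of the moved points at which the $a_j$ have signs $\eta_j$. These
    points share one label. The function $y-\phi_\eta(z)$ vanishes on $\cY_\eta$ and is
    negative at every other point of the image of $\cX$.

    If $\cY_\eta\neq\emptyset$, a perturbation gives a nonconstant affine function $\ell'$
    which has a unique minimizer $p$ on $\cY_\eta$ and is less than $\ell'(p)$ at all points
    outside $\cY_\eta$. Take $W\in GL(w)$ with all rows close to $-\nabla\ell'$, and $b=-Wp$.
    Then $\tau_{W,b}$ sends $\cY_\eta$ to $p$ and fixes the other points. As this only deletes
    points, we can do it for each $\eta$ in turn.
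\end{proof}

\subsection{Walls and peeling}

Call a rule \emph{polyhedral} if $\Sigma$ is contained in finitely many hyperplanes.

\begin{lemma}\label{lem:curved}
    If a rule is not polyhedral, then $\Sigma$ contains a semialgebraic set $S$ of dimension
    $d-1$ which meets every hyperplane in dimension at most $d-2$.
\end{lemma}

\begin{proof}
    The set $\Sigma$ has empty interior, and it disconnects every small ball centered at one
    of its points. A set of dimension at most $d-2$ cannot do so, and hence the strata of
    dimension $d-1$ are dense in $\Sigma$. One of them, $S$, must therefore lie in no
    hyperplane. Since $S$ is connected and analytic, no hyperplane contains a nonempty open
    subset of $S$.
\end{proof}

For a polyhedral rule, let $H_1,\dots,H_\kappa$ be a minimal family of hyperplanes covering
$\Sigma$. They divide $\Omega$ into relatively open convex cells, and each cell of dimension
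$d$ lies in one class. A \emph{wall} is a cell of dimension $d-1$ whose two neighbors of
dimension $d$ lie in different classes. By minimality, each $H_j$ contains a point of $\Sigma$
lying on no other $H_i$, and so contains a wall. In particular, the minimal family is unique.

Let $V\subset\R^d$ be the span of the normals of the $H_j$. The \emph{rank} of the rule is
$r:=\dim V$, and $E$ denotes the space of affine functions with gradient in $V$. A subset of
$\Omega$ is \emph{cylindrical} if some nonzero $v\in V$ is parallel to all the walls that it
meets.

\begin{defn}\label{def:peel}
    The \emph{cores} of a polyhedral rule are defined recursively. The set $\Omega$ is a core.
    If $K$ is a core, $\ell\in E\setminus\{0\}$, and $K\cap\{\ell>0\}$ is cylindrical, then
    $K\cap\{\ell<0\}$ is a core. The rule is \emph{peelable} if the empty set is a core.
\end{defn}

Subsets of cylindrical sets are cylindrical, so the steps leading to one core can be repeated
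starting from another. Hence the intersection of two cores is a core. Note also that cells
and cores are defined in $\Omega$ by sign conditions on elements of $E$. Questions about them
therefore reduce to the case $V=\R^d$ by orthogonal projection onto $V$.

\subsection{Counting parameters}

An \emph{affine piece} of a network is an affine function obtained by replacing each
activation with either zero or the identity. We normalize nonzero affine functions by the
Euclidean norm of their coefficients. The following lemma says that, with at most $P$
exceptions, a network can pass through generic points of $\Sigma$ only by following $\Sigma$.

\begin{lemma}\label{lem:count}
    Fix $w$ and $L$, and let $S_1,\dots,S_n\subset\R^d$ be semialgebraic sets of dimension
    $d-1$. Let $\Gamma$ be the closure of the set of tuples $(g_1,\dots,g_n)$ of normalized
    nonzero affine pieces of a common network \eqref{net}. There exist points $p_i\in S_i$
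    with the following property: if $g\in\Gamma$ and $g_i(p_i)=0$ for all $i$, then
    \begin{align}\label{follows}
        \dim\left(S_i\cap\{g_i=0\}\right)=d-1
    \end{align}
    for all but at most $P$ indices $i$.
\end{lemma}

\begin{proof}
    For each of the finitely many choices of $n$ activation patterns, the tuple of normalized
    pieces is a semialgebraic function of the $P$ parameters. So $\Gamma$ is semialgebraic and
    $\dim\Gamma\leq P$. Consider the semialgebraic set of pairs
    $(g,p)\in\Gamma\times\prod_iS_i$ such that $g_i(p_i)=0$ for all $i$ and \eqref{follows}
    fails for at least $P+1$ indices. Its fibers over $\Gamma$ have dimension at most
    $n(d-1)-(P+1)$, so its dimension is less than $n(d-1)$. Hence its projection to
    $\prod_iS_i$ misses a point.
\end{proof}

\subsection{Convex cones}

If a rule is not peelable, its cores may go on shrinking forever. The next lemma will show
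that the limit nevertheless has a finite description. Convex cones contain $0$ but need not be
closed. A \emph{polyhedral cone} is a finitely generated one, and we call a set
\emph{semilinear} if it is a finite union of relative interiors of polyhedral cones.
Semilinear sets are exactly the unions of cells of finite arrangements of linear hyperplanes.
They are preserved by complements, sums and linear maps.

\begin{lemma}\label{lem:cone}
    Let $(A_i)$ be a finite family of polyhedral cones in a finite-dimensional space, and let
    $\mathcal I$ be a nonempty family of nonempty sets of indices. Then the smallest convex
    cone $\cC$ satisfying
    \begin{align}\label{closure}
        \bigcap_{i\in I}(\cC+A_i)\subset\cC\qquad\text{for all }I\in\mathcal I
    \end{align}
    is semilinear.
\end{lemma}

\begin{proof}
    List the members of $\mathcal I$ cyclically as $I_1,I_2,\dots$. Then $\cC$ is the
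    increasing union of the convex cones
    \begin{align}
        \cC_0:=\{0\},\qquad\cC_k:=\bigcap_{i\in I_k}(\cC_{k-1}+A_i).
    \end{align}
    A face of $\cC$ is a convex subcone $\cF$ such that $h,h'\in\cC$ and $h+h'\in\cF$ imply
    $h,h'\in\cF$. Each point of $\cC$ is in the relative interior of a face
    \cite[Theorem 18.2]{Roc70}. It suffices to prove that every face has polyhedral closure.
    Indeed, $\cF$ is then the union of the relative interior of $\overline\cF$ and of the
    intersections of $\cF$ with the facets of $\overline\cF$. These are finitely many faces of
    $\cC$ of lower dimension, so all faces, including $\cC$, are semilinear by induction.

    Fix a face $\cF$, and assume that all faces of larger dimension have polyhedral closure.
    Let $T$ be the span of $\cF$, so that $\cF=\cC\cap T$, and write $\inter$ for the interior
    in $T$. Call an index $i$ \emph{transverse} if $h+a\in T$ for some $h\in\cC\setminus T$
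    and $a\in A_i$.

    First, let $i$ be transverse, with such $h$ and $a$. Choose $h_0\in\inter\cF$, and let
    $\cG$ be the face with $h_0+h$ in its relative interior. It contains $h$ and $h_0$, and
    thus all of $\cF$. So $\dim\cG>\dim\cF$, and $Q_i:=\overline\cG\cap T$ is a polyhedral
    cone containing $\cF$. If $\ell\in\inter Q_i$, then $\ell':=\ell-\epsilon(h_0+h+a)$ lies
    in $Q_i$ for small $\epsilon>0$. Hence $\ell-\epsilon a=\ell'+\epsilon(h_0+h)$ lies in the
    relative interior of $\cG$. This proves
    \begin{align}\label{transverse}
        \inter Q_i\subset\cC+A_i.
    \end{align}
    Let $Q$ be the intersection of the $Q_i$, or $Q=T$ if no index is transverse. For an index
    $i$ which is not transverse, we have instead
    \begin{align}\label{nontransverse}
        (\cC_k+A_i)\cap T=(\cC_k\cap T)+(A_i\cap T)\qquad\text{for all }k.
    \end{align}

    Next, let $R\subset T$ be a finite set containing generators of each cone $A_i\cap T$. We
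    claim that
    \begin{align}\label{faceformula}
        \overline\cF=Q\cap\bigcap\left\{\cone(R'):R'\subset R,\ \cF\subset\cone(R')\right\},
    \end{align}
    which completes the induction. The inclusion $\subset$ is clear. A closed convex set with
    nonempty interior is the intersection of its supporting half-spaces at the boundary points
    where the supporting half-space is unique \cite[Theorem 18.8]{Roc70}. So let
    $\{u\leq0\}\subset T$ be the unique supporting half-space of $\overline\cF$ at a boundary
    point $\ell_0$. We must show that it contains the right side of \eqref{faceformula}. If
    $\ell_0\notin\inter Q$, then a half-space supporting $Q$ at $\ell_0$ also supports
    $\overline\cF$, and so $Q\subset\{u\leq0\}$.

    Finally, suppose $\ell_0\in\inter Q$. It is enough to show that $\cF\subset\cone(R')$ for
    $R':=R\cap\{u\leq0\}$. If this fails, some linear function $u'$ on $T$ is nonpositive on
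    $R'$ and positive somewhere on $\cF$. Take the least $k$ such that $u'(g)>0$ for some
    $g\in\cC_k\cap T$, and let $i\in I_k$ be an index which is not transverse. By
    \eqref{nontransverse} and the minimality of $k$, the function $u'$ is positive somewhere
    on $A_i\cap T$, and hence at some $\rho\in R\cap A_i$. Then $\rho\notin R'$, so
    $u(\rho)>0$. The ray $\{\ell_0-t\rho:t\geq0\}$ must meet $\inter\cF$, since separating the
    two sets would give a second supporting half-space at $\ell_0$. Therefore $\cC+A_i$
    contains a neighborhood of $\ell_0$ in $T$. By \eqref{transverse}, the same is true for
    transverse $i\in I_k$. Now \eqref{closure} gives $\ell_0\in\inter\cF$, a contradiction.
\end{proof}

\section{Application to binary classification}
\label{sec:main}

We begin with the constructions. Part (a) below is known up to the constant \cite{HZ24}.

\begin{prop}\label{prop:upper}
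    \textup{(a)} For every rule, $D_w(N)\leq N$.

    \textup{(b)} Consider a polyhedral rule of rank $r$. If $w>r$, or if $w=r$ and the rule is
    peelable, then $D_w(N)$ is bounded.
\end{prop}

\begin{proof}
    (a) Take any $N$ distinct points with labels $y_i$, and a linear function $u$ whose values
    on them are $u_1<\cdots<u_N$. Map $x$ to $(u,y)=(u(x),0)\in\R^2$. At step $i$, apply the
    cut $y\mapsto\max(y,y_i+\Lambda(u-u_i))$ if the $i$-th point has $y<y_i$, and the cut
    $y\mapsto\min(y,y_i-\Lambda(u-u_i))$ otherwise. For large $\Lambda$, this moves the $i$-th
    point to height $y_i$ and fixes the earlier ones.

    (b) Suppose $w=r$, and let $\Omega=K_0\supset\cdots\supset K_m=\emptyset$ be cores
    obtained from $\ell_1,\dots,\ell_m$. Let $v_i\in V\setminus\{0\}$ be parallel to the walls
    meeting the piece $K_{i-1}\cap\{\ell_i>0\}$. After a small translation, which keeps the
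    labels, the sample misses every $H_j$ and the zeros of every $\ell_i$. Take two sample
    points with different labels in the $i$-th piece. The piece is open and convex, so a
    generic perturbation of the segment between them crosses a wall inside the piece. Hence
    the two points are strictly separated by some $H_j$ parallel to $v_i$.

    Project onto $V\cong\R^w$, and apply Lemma \ref{lem:compress} to $\ell_1,\dots,\ell_m$ in
    turn. Before step $i$, the data consists of the projected sample points of $K_{i-1}$,
    which have not moved, and at most $s_{i-1}$ other points. We treat the latter as
    exceptional, and perturb $\ell_i$ if it vanishes on one of them. We can take $s_0=0$ and
    $s_i=s_{i-1}+2^{\kappa+2s_{i-1}}$. After at most $2s_m$ layers there are at most $s_m$
    points left, and the construction in (a) interpolates them. So $D_w(N)\leq3s_m$ for all
    $N$.

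    If $w>r$, include $V$ in $\R^w$ and extend the $H_j$ in the new directions. Then a single
    application of Lemma \ref{lem:compress}, with $\ell=1$, followed by (a), suffices.
\end{proof}

We turn to the lower bound. Let $G$ be a finite set of points on walls. We say that a
normalized $\ell\in E$ \emph{opens} $G$ if
\begin{align}\label{opens}
    \max_G\ell\geq0\qquad\text{and}\qquad G\cap\{\ell>0\}\text{ is cylindrical}.
\end{align}
This is a closed condition, jointly in $\ell$ and in the points of $G$, as long as each point
stays on its wall. We will see that, in a network of width $r$ which follows the walls at the
points of $G$, the first cut to reach $G$ has to open it. We therefore look for many small
sets, few of which can be opened by the same cut.

\begin{prop}\label{prop:obstacles}
    Suppose a polyhedral rule of rank $r\geq2$ is not peelable. Then there exist integers $m$
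    and $q$, and sets $G_1,G_2,\dots$ of at most $m$ points on walls, such that no $G_k$ is
    cylindrical and each normalized $\ell\in E$ opens at most $q$ of them.
\end{prop}

\begin{proof}
    We may assume $V=\R^d$, as the points can afterwards be lifted to their walls arbitrarily.
    For a set $Z$, write $Z^\circ:=\{\ell\in E:\ell\leq0\text{ on }Z\}$. If $Z$ and $Z'$ are
    relatively open polyhedra which intersect, then
    $\overline{Z\cap Z'}=\overline Z\cap\overline{Z'}$, and Farkas' lemma gives
    \begin{align}\label{farkas}
        (Z\cap Z')^\circ=Z^\circ+(Z')^\circ,
    \end{align}
    all three being polyhedral cones. Let
    \begin{align}
        \cC:=\bigcup_{K\text{ a core}}K^\circ.
    \end{align}
    This is a convex cone, because cores are closed under intersection. Call a wall
    \emph{persistent} if it meets every core, and fix a core $K_*$ which meets no other wall.
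    For $v\neq0$, let $I_v$ be the set of persistent walls not parallel to $v$. It is
    nonempty, since otherwise $\ell=1$ would remove $K_*$.

    \emph{Step 1: $\cC$ is semilinear.} We check that $\cC$ is the smallest convex cone with
    \begin{align}\label{rules}
        \cC+K_*^\circ\subset\cC,\qquad
        \bigcap_{\omega\in I_v}(\cC+\omega^\circ)\subset\cC\quad\text{for all }v\neq0,
    \end{align}
    so that Lemma \ref{lem:cone} applies. The first inclusion is clear. If $\ell\neq0$ lies in
    the intersection, there is a core $K\subset K_*$ with $\ell\leq0$ on $K\cap\omega$ for all
    $\omega\in I_v$. Then $K\cap\{\ell>0\}$ is cylindrical, so $K\cap\{\ell<0\}$ is a core and
    $\ell\in\cC$.

    Now let $\cC'$ be any convex cone satisfying \eqref{rules}, so $K_*^\circ\subset\cC'$.
    Suppose that $K$ is a core with $K^\circ\subset\cC'$, that $\ell\neq0$, and that all walls
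    meeting $K\cap\{\ell>0\}$ are parallel to $v$. By \eqref{farkas},
    $\ell\in K^\circ+\omega^\circ$ for each $\omega\in I_v$, so $\ell\in\cC'$. The core
    $K\cap\{\ell<0\}$ is nonempty, and Farkas' lemma gives
    $(K\cap\{\ell<0\})^\circ=K^\circ+\R_{\geq0}\ell\subset\cC'$. For every core $K$, the core
    $K\cap K_*$ is reached from $K_*$ by such steps. Hence $\cC\subset\cC'$.

    \emph{Step 2: finitely many curves on each wall.} Let $\omega$ be a persistent wall, and
    $E_\omega$ the $d$-dimensional space of affine functions on its hyperplane. Let
    $\cC_\omega\subset E_\omega$ consist of the functions which are nonpositive on
    $K\cap\omega$ for some core $K$. By \eqref{farkas}, the restriction of $\ell\in E$ lies in
    $\cC_\omega$ exactly when $\ell\in\cC+\omega^\circ$. So $\cC_\omega$ is a semilinear
    convex cone. It is pointed, meaning $\cC_\omega\cap-\cC_\omega=\{0\}$, because any two
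    cores share a nonempty open subset of $\omega$.

    Write $E_\omega\setminus\cC_\omega$ as a finite union of relative interiors $B$ of
    polyhedral cones. For each $B$, the convex cone $\cC_\omega-(B\cup\{0\})$ is pointed.
    Indeed, if $(c-b)+(c'-b')=0$, then $b+b'\in\cC_\omega$, which forces $b=b'=0$ and then
    $c=c'=0$. A pointed convex cone lies in a half-space $\{u_0\leq0\}$, its intersection with
    $\ker u_0$ lies in a half-space $\{u_1\leq0\}$ of $\ker u_0$, and so on. Extending these
    functionals to $E_\omega$, we obtain
    \begin{align}
        u(t):=u_0+tu_1+\cdots+t^{d-1}u_{d-1},
    \end{align}
    whose value at any fixed nonzero element of $\cC_\omega-(B\cup\{0\})$ is negative for all
    small $t>0$.

    Since $-1\in\cC_\omega$, we have $u(t)(1)>0$ for small $t$, and $u(t)/u(t)(1)$ is
    evaluation at a point $p_{\omega,B}(t)$ of the hyperplane. For each fixed function, the
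    following hold once $t$ is small enough:
    \begin{align}\label{curves}
        \ell(p_{\omega,B}(t))<0\ \text{ if }\ell\in\cC_\omega\setminus\{0\},\qquad
        \ell(p_{\omega,B}(t))>0\ \text{ if }\ell\in B.
    \end{align}
    Applying the first inequality to the finitely many functions defining $\omega$ shows that
    $p_{\omega,B}(t)\in\omega$ for small $t$. Let $m$ be the number of pairs $(\omega,B)$, and
    let $G(t)$ be the set of all the points $p_{\omega,B}(t)$. Fix $t_1>0$ such that, for
    $0<t\leq t_1$, all the numbers $u(t)(1)$ are positive and all the points lie on their
    walls. Since $1\notin\cC_\omega$, the set $G(t)$ meets every persistent wall, so it is not
    cylindrical.

    \emph{Step 3: a fixed $\ell$ does not open $G(t)$ for small $t$.} If
    $\ell\in\cC\setminus\{0\}$, then $\ell<0$ on some core, as cores are open. So $\ell$
    restricts to a nonzero element of each $\cC_\omega$, and \eqref{curves} gives
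    $\max_{G(t)}\ell<0$ for small $t$. If $\ell\notin\cC$, then by \eqref{rules} each of the
    finitely many sets $I_v$ contains a wall $\omega$ with $\ell\notin\cC+\omega^\circ$. By
    \eqref{curves}, this wall meets $G(t)\cap\{\ell>0\}$ for small $t$. Thus
    $G(t)\cap\{\ell>0\}$ is not cylindrical.

    \emph{Step 4: choice of scales.} Let $U(t)$ be the compact set of normalized $\ell$ which
    open $G(t)$. Given $t_k$, Step 3 shows that $\bigcap_{t\leq t_k}U(t)=\emptyset$. By
    compactness, there is $t_{k+1}\in(0,t_k)$ with
    \begin{align}
        \bigcap_{t_{k+1}\leq t\leq t_k}U(t)=\emptyset.
    \end{align}
    Put $G_k:=G(t_k)$. Whether $\ell\in U(t)$ depends only on the signs of the $m$ polynomials
    $u(t)(\ell)$, which have degree less than $d$. If $\ell$ opens $G_k$, these signs are not
    all constant on $[t_{k+1},t_k]$, so a nonzero polynomial among them has a root there.
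    There are at most $md$ such roots, each in at most two of the intervals. We can take
    $q=2md$.
\end{proof}

\begin{prop}\label{prop:lower}
    Suppose that the rule is not polyhedral, or that it is polyhedral of rank $r>w$, or that
    it is polyhedral of rank $r=w$ and not peelable. Then there is a constant $c_0$ with the
    following property. For every $L\geq1$, there are at most $c_0L$ balls centered on
    $\Sigma$ such that no network of width $w$ and depth $L$ takes both signs in each of them.
\end{prop}

\begin{proof}
    First, we choose sets $S_i$ for Lemma \ref{lem:count}. If the rule is not polyhedral, take
    $P+1$ copies of the set $S$ from Lemma \ref{lem:curved}. Otherwise, we start from finite
    sets $G_1,\dots,G_n$ which are not cylindrical. If $r>w$, let $n=P+1$, and let each $G_k$
    consist of $r$ points on walls with independent normals. If $r=w$, take the first
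    \begin{align}\label{n}
        n=P+q(wL+1)+1
    \end{align}
    sets from Proposition \ref{prop:obstacles}. For each point of each $G_k$, let $S_i$ be a
    small ball around it in its wall. In the case $r=w$, we take these balls so small that,
    however the points are moved within them, no $\ell$ opens more than $q$ of the sets. This
    is possible because \eqref{opens} is a closed condition and $\ell$ ranges over a compact
    sphere.

    Let $p_i\in S_i$ be given by Lemma \ref{lem:count}, and replace the points of the $G_k$ by
    the corresponding $p_i$. By \eqref{P}, the number of points is at most $c_0L$, where $c_0$
    depends only on the rule and on $w$. We claim that small enough balls around the $p_i$
    have the required property.

    If not, then for every integer $\nu\geq1$ some network $f_\nu$ takes both signs at
    distance less than $1/\nu$ from each $p_i$. This persists under small changes of the
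    parameters, so we may assume that all weight matrices have full rank. Cover $\R^d$ by
    finitely many closed polyhedra with nonempty interior, on each of which $f_\nu$ equals an
    affine piece. Near $p_i$, follow a segment from a point where $f_\nu<0$ to a point where
    $f_\nu>0$. One of the polyhedra contains the last zero of $f_\nu$ on the segment together
    with points just beyond it. Let $g_{\nu,i}$ be the normalized piece on that polyhedron.
    Along a subsequence, $g_{\nu,i}\to g_i$ for all $i$, where $g\in\Gamma$ and $g_i(p_i)=0$.
    So \eqref{follows} holds for all but $P$ indices. If the rule is not polyhedral, this
    already contradicts Lemma \ref{lem:curved}.

    In the remaining cases $w\leq d$, and Lemma \ref{lem:normal} writes $f_\nu$ in terms of
    cuts $(\ell_{\nu,j},v_{\nu,j})$, $j\leq wL$, and an affine function $\lambda_\nu$. Let
    $V_\nu$ be the row space of the first weight matrix. It contains each $\nabla g_{\nu,i}$.
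    For $j=wL+1$, put $\ell_{\nu,j}:=1$ and choose a nonzero $v_{\nu,j}\in V_\nu$ orthogonal
    to $\nabla\lambda_\nu$, using $w\geq2$.

    Choose $z_{\nu,i}$ within $1/\nu$ of $p_i$, in the interior of the polyhedron selected
    above, and off the zero sets of all the $\ell_{\nu,j}$. Let $j(i)$ be the first index $j$
    with $\ell_{\nu,j}(z_{\nu,i})>0$. All earlier cuts are the identity near $z_{\nu,i}$, so
    $f_\nu$ is constant in the direction $v_{\nu,j(i)}$ near that point. Pass to a subsequence
    along which the indices $j(i)$ are constant, $V_\nu$ converges to a $w$-dimensional space
    $V'$, and the normalized $\ell_{\nu,j}$ and $v_{\nu,j}$ converge to $\ell_j$ and $v_j$.
    Then $\nabla g_i,\nabla\ell_j,v_j\in V'$, and
    \begin{align}\label{limit}
        \ell_j(p_i)\leq0\ \text{ for }j<j(i),\qquad
        \ell_{j(i)}(p_i)\geq0,\qquad\nabla g_i\cdot v_{j(i)}=0.
    \end{align}

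    Finally, call $G_k$ \emph{intact} if \eqref{follows} holds at each of its points. At such
    a point, $\nabla g_i$ is a nonzero normal to the wall. At least $n-P\geq1$ of the sets are
    intact. As they are not cylindrical, $V\subset V'$, which is impossible if $r>w$. If
    $r=w$, then $V'=V$, so $\ell_j\in E$ and $v_j\in V$. For an intact $G_k$, let $j$ be the
    least of the indices $j(i)$ of its points. By \eqref{limit}, $\max_{G_k}\ell_j\geq0$.
    Moreover, every $p_i\in G_k$ with $\ell_j(p_i)>0$ has $j(i)=j$, so its wall is parallel to
    $v_j$. Thus $\ell_j$ opens $G_k$. It follows that $n-P\leq q(wL+1)$, contrary to
    \eqref{n}.
\end{proof}

The dichotomy now follows from Propositions \ref{prop:upper} and \ref{prop:lower}.

\begin{thm}\label{thm:main}
    Consider a rule in $\R^d$ and a width $w\geq2$. If the rule is polyhedral of rank $r$ and
    either
    \begin{enumerate}
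        \item[(i)] $w>r$, or
        \item[(ii)] $w=r$ and the rule is peelable,
    \end{enumerate}
    then $D_w(N)$ is bounded. In every other case, there is $c>0$, depending on the rule and
    on $w$, such that
    \begin{align}
        cN\leq D_w(N)\leq N\qquad\text{for all }N\geq1.
    \end{align}
    The lower bound holds even if the network only has to have the correct sign on the sample.
\end{thm}

\begin{proof}
    Only the lower bound remains. Given $L$, choose one point of each class in each ball from
    Proposition \ref{prop:lower}. No network of width $w$ and depth $L$ has the correct signs
    on this sample. Hence $D_w(N)>L$ whenever $N\geq2c_0L$, and we can take $c=1/(2c_0)$.
\end{proof}

We can now say how far the construction \eqref{ewaldnet} for concentric data can be improved.

\begin{coro}\label{coro:simplex}
    Let $\Delta\subset\R^d$ be a closed $d$-simplex. Finite classes $\cX_1\subset\Delta$ and
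    $\cX_2\subset\R^d\setminus\Delta$ can always be interpolated with three hidden layers, of
    widths $d$, $d$ and $1$. At any width $2\leq w<d$, some such data sets of $N$ points need
    depth $\Omega(N)$. If $\Delta$ is replaced by a Euclidean ball, depth $\Omega(N)$ is
    needed at every fixed width.
\end{coro}

\begin{proof}
    Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\Delta$. Since
    $d\geq2$, there is $v$ with $\nabla\lambda_0\cdot v=-1$ and
    $\nabla\lambda_1\cdot v=\Lambda$. Let $\tau$ be the cut with data $(-\lambda_0,v)$. It
    fixes $\{\lambda_0\geq0\}$, and for large $\Lambda$ it sends every data point with
    $\lambda_0<0$ into $\{\lambda_1<0\}$. So
    \begin{align}
        h(x):=\sum_{i=1}^d\sigma\left(-\lambda_i(\tau(x))\right)
    \end{align}
    vanishes on $\cX_1$ and is positive on $\cX_2$. For large $\Lambda'$, the function
    $2\sigma(1-\Lambda'h)-1$ interpolates the data. The lower bounds follow from Theorem
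    \ref{thm:main}, with $\Omega$ a large cube: a simplex gives a polyhedral rule of rank $d$,
    and a ball gives a rule which is not polyhedral.
\end{proof}

For other data handled by the same architecture, the additional neuron cannot be traded for a
bounded number of layers.

\begin{coro}\label{coro:cone}
    Let $d\geq3$, and label the cube $(-1,1)^d$ by the sign of
    $g(x)=|x_d|-\sum_{i<d}|x_i|$. Every sample can be interpolated with two hidden layers, of
    widths $d+1$ and $2$. However, $D_d(N)=\Theta(N)$.
\end{coro}

\begin{proof}
    On the cube,
    \begin{align}
        g(x)=2\sigma(x_d)-2\sum_{i<d}\sigma(x_i)+\sigma\Big(d-x_d+\sum_{i<d}x_i\Big)-d,
    \end{align}
    and $\sigma(\Lambda g+1)-\sigma(\Lambda g-1)-1$ interpolates a given sample for large
    $\Lambda$.

    The hyperplanes $H_j$ have the $2^{d-1}$ normals $(\pm1,\dots,\pm1,1)$. A proper subspace
    contains at most half of these vectors, so for $d\geq3$ they span $\R^d$ even if one is
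    omitted. We show that every core contains $0$, so that the rule is not peelable. Let $K$
    be a core containing $0$, and let $\ell\neq0$ satisfy $\ell(0)\geq0$. If $\omega$ is a
    wall, then so is $-\omega$, and $t\omega\subset\omega$ for $0<t\leq1$. Hence
    $K\cap\{\ell>0\}$ meets $\omega\cup-\omega$ unless $\ell$ vanishes on $\omega$. It
    therefore meets walls in all but at most one of the $H_j$, and is not cylindrical.
\end{proof}

\begin{remark}
    The obstruction can also be global, and stable under perturbation. Take a convex pentagon
    inside $\Omega\subset\R^2$, and let the label change across each of the five lines spanned
    by its diagonals. Near any one point the rule is peelable, as at most two lines meet
    there. Suppose that a core $K$ contains the five vertices, and that $\ell\neq0$ attains
    its maximum over them at a vertex $a$, with $\ell(a)\geq0$. A diagonal does not support
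    the pentagon, so $K\cap\{\ell>0\}$ meets walls on both lines through $a$. Thus every core
    contains the five vertices. We conclude that $D_2(N)=\Theta(N)$, while $D_3(N)$ is
    bounded.
\end{remark}

\begin{remark}
    The samples behind the linear lower bound contain very close pairs of points, and by
    \cite{VYS22} this cannot be avoided in general. The criterion itself does not depend on
    such samples. If points are drawn independently from a positive density on $\Omega$, then
    almost surely each ball in Proposition \ref{prop:lower} eventually receives points of both
    classes. The depth needed for the first $N$ points is therefore bounded in cases (i) and
    (ii), and almost surely tends to infinity otherwise. We do not determine its rate of
    growth, and we have not optimized the constants in Theorem \ref{thm:main}.
\end{remark}

\begin{thebibliography}{KMP24}

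\bibitem[BD20]{BD20}
H.-P. Beise and S. Dias Da Cruz.
Topological properties of basins of attraction and expressiveness of width bounded neural
networks. Early version of arXiv:2011.04923.

\bibitem[BCR98]{BCR98}
J. Bochnak, M. Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[CE24]{CE24}
T. Chen and P. Mu\~noz Ewald.
Interpretable global minima of deep ReLU neural networks on sequentially separable data.
arXiv:2405.07098, 2024.

\bibitem[vdD98]{vdD98}
L. van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Ewa25]{Ewa25}
P. Mu\~noz Ewald.
Explicit neural network classifiers for non-separable data. arXiv:2504.18710, 2025.

\bibitem[HS17]{HS17}
B. Hanin and M. Sellke.
Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem[HZ24]{HZ24}
M. Hern\'andez and E. Zuazua.
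Deep neural networks: multi-classification and universal approximation. Preprint, 2024.

\bibitem[Joh19]{Joh19}
J. Johnson.
Deep, skinny neural networks are not universal approximators. In \emph{ICLR}, 2019.

\bibitem[KMP24]{KMP24}
N. Kim, C. Min, and S. Park.
Minimum width for universal approximation using ReLU networks on compact domain.
In \emph{ICLR}, 2024.

\bibitem[RL26]{RL26}
J. Ren and L.-H. Lim.
Low-dimensional topology of deep neural networks. In \emph{ICML}, 2026. arXiv:2606.31856.

\bibitem[Roc70]{Roc70}
R. T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sie23]{Sie23}
J. W. Siegel.
Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data.
Preprint, 2023.

\bibitem[Son97]{Son97}
E. D. Sontag.
Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters.
\emph{Neural Computation}, 9(2):337--348, 1997.

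\bibitem[VLL23]{VLL23}
J. Vallin, K. Larsson, and M. G. Larson.
The geometric structure of fully-connected ReLU layers. arXiv:2310.03482, 2023.

\bibitem[VYS22]{VYS22}
G. Vardi, G. Yehudai, and O. Shamir.
On the optimal memorization power of ReLU neural networks. In \emph{ICLR}, 2022.

\end{thebibliography}

\end{document}
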